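# PriceSplit: Minimax Regret of Cost-Aware Prompt Assignment as a Function of the Model Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware prompt assignment, a learner may send one prompt to several generative models, paying for every call, until an answer is accepted. For $K$ models with logistic success probabilities in dimension $d$, Hu, Pick, Leung and Farnia proved a regret bound of $\widetilde O(\kappa^{-1}d\sqrt{KT})$ over $T$ prompts. Here $\kappa$ is the curvature constant, and the bound needs diverse contexts, a floor on the success rates and a large round budget. We remove these three conditions and prove the bound
$$\widetilde O\Big(\sqrt{dKT}+\sum_{a}\min\big\{\sqrt{dT},\ d g_a/\kappa\big\}\Big),$$
where $g_a$ is the larger of the normalized price of model $a$ and the reciprocal of the round budget. Each model thus pays for curvature in proportion to its own price, and never more than $\sqrt{dT}$. When $d$ is at least polylogarithmic, we prove a matching lower bound at each individual price vector in a wide range, for every horizon and round budget.

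## 1 Introduction

A user with access to several generative models can try a cheap one first and escalate after a failure. Hu et al. [1] formalized this as a cost-aware contextual bandit and proposed PromptWise. Their Theorem 1 bounds the regret of a variant of it by
$$K\tau_{\exp}+\widetilde O\big(\kappa^{-1}d\sqrt{KT}\big).$$
The theorem assumes that the contexts are i.i.d. with second-moment matrix at least $\sigma_0^2I$, that all success rates are at least $q_0$, and that the round budget $\tau$ is of order at least $q_0^{-1}\log T$. The exploration length $\tau_{\exp}$ grows with $d/\sigma_0^2$, and the proof carries a further factor $q_0^{-2}\sqrt\tau$.

The prices do not appear in this bound. This leaves a basic question open: how does the cost of learning depend on what the models charge?

Let $\gamma_a\in[0,1]$ be the price of a call to model $a$, in units of the value of a success, and let $g_a=\max\{\gamma_a,1/\tau\}$. Our answer is the rate
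$$\mathsf R:=\min\Big\{T,\ \sqrt{dKT}+\sum_{a}\min\Big\{\sqrt{dT},\ \frac{d g_a}{\kappa}\Big\}\Big\}.\tag{1}$$
It always satisfies $\mathsf R\le2\sqrt{dKT/\kappa}$ and $\mathsf R\le 2K\sqrt{dT}$. For example, suppose that $k$ premium models have constant price and the others have $g_a=O(\kappa)$. The premium models then add $k\min\{\sqrt{dT},d/\kappa\}$ to the regret, so up to $\sqrt K$ of them leave its order unchanged.

We make three contributions.

- We give an algorithm, PriceSplit, with regret $\widetilde O(\mathsf R)$ for all prices, all round budgets and all oblivious context sequences (Theorem 1).
- We show that $\mathsf R$ is the minimax rate at every price vector with $\max\{\kappa,1/(4\tau)\}\le\gamma_a\le1/4$, under size conditions on $d$ and the parameter norm (Theorem 2).
- For large budgets, the regime studied in [1], we show that the leading term shrinks in proportion to the cheapest price, and that this is again tight (Corollary 1).

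## 2 Related Work

**Logistic contextual bandits.** The following results concern one pull per context and one parameter shared by all arms. Faury et al. [2] obtain regret $\widetilde O(d\sqrt T+d^2/\kappa)$. For finitely many arms, Li et al. [3] and Jun et al. [4] obtain leading terms $\kappa^{-1}\sqrt{dT}$ and $\sqrt{dT}$ under context diversity. Bae and Lee [5] remove diversity, with regret $\widetilde O(\kappa^{-1}\sqrt{dT}+(d/\kappa)^{5/2})$. In our model with $\tau=1$, the dimension in these bounds becomes $dK$. Also for $\tau=1$, the reduction of Foster and Rakhlin [6] gives $\widetilde O(K\sqrt{dT})$.

**Cascades with costs.** Cascading bandits have been studied with costs [7], from the minimax viewpoint [8] and with logistic rewards [9]. Belloni et al. [10] model LLM cascades as a contextual Pandora's box problem in which each model is called at most once per prompt. They prove a dimension-dependent $\widetilde O(\sqrt T)$ bound under regularity conditions. These works do not determine the minimax regret as a function of the prices.

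**Techniques.** We use Auer's independent layers [11]. Probing at a rate inverse to the gap follows [6], and the tempered posterior follows Zhang [12]. Our warm-up keeps a set of low-leverage points, like the cores of Ruan et al. [13]. Cancelling bias with complex-valued randomness goes back to Stefanski [14]. We need a confidence bound of this kind for randomly stopped runs and prove it in full, using Lindeberg's replacement method and a perceptron covering argument as in [15]. The second part of our lower bound combines the nearly orthogonal instances of [16, 4] with the apple-tasting trade-off [17].

## 3 Cost-Aware Contextual Bandits

**Interaction protocol.** We use the protocol of [1]. At step $t\le T$ the learner sees a context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and makes at most $\tau$ pulls. It may repeat arms and may stop at any time, before or after a success. A pull of arm $a$ costs a known price $\gamma_a$ (written $\lambda c_a$ in [1]) and succeeds independently with probability $q_a(x_t)$.

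The utility of a step is the indicator of at least one success minus the total price paid. Arms with $\gamma_a>1$ are never useful and are discarded. The context sequence is arbitrary, but is generated independently of the rewards and of the learner.

**Assumption 1 (Logistic rewards).** We have $q_a(x)=\mu(x^\top\theta_a^\star)$, where $\mu(z)=1/(1+e^{-z})$ and $\|\theta_a^\star\|\le S$. Moreover, $\kappa\le q_a(x_t)\le1-\kappa$ for all $a$ and $t$. The numbers $S\ge1$ and $\kappa\ge0$ are known.

**Remark 1.** The value $\kappa=0$ is allowed, with $1/0=\infty$. In [1], $\kappa$ lower bounds $\mu'(x^\top\theta_a^\star)$ on the whole unit ball. That condition implies Assumption 1 with the same $\kappa$ and $S=\log(1/\kappa)$.

**Plans and regret.** A *plan* is a sequence of arms $\pi=(a_1,\dots,a_n)$ with $0\le n\le\tau$, executed until the first success. Under success probabilities $q$, position $i$ is reached with probability $P_i=\prod_{j<i}(1-q_{a_j})$. The expected utility is $1-\mathcal L(\pi;q)$, where
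$$\mathcal L(\pi;q)=\sum_{i\le n}P_i\gamma_{a_i}+P_{n+1}.$$
Given its history and random seed, any learner follows a plan until its first success, and later pulls cannot increase the utility. So the optimal utility is $u^\star(x)=1-\min_\pi\mathcal L(\pi;q(x))$. We let $\mathrm{Regret}(T)$ be the expectation of $\sum_tu^\star(x_t)$ minus the learner's total utility.

**Proposition 1 (Oracle with a finite budget).**

(a) Some optimal plan has nondecreasing prices and satisfies $\gamma_{a_i}\le q_{a_i}$ for all $i$.

(b) Every plan satisfies $\mathcal L(\pi;q)-\min_{\pi'}\mathcal L(\pi';q)\ge\sum_iP_i(\gamma_{a_i}-q_{a_i})_+$.

The proof is in Appendix A.

**Notation.** Let $L=C_0\log(2dKTS\tau)$, where $C_0$ is a sufficiently large universal constant, and let $\ell=L^{-16}$. The letters $C,c$ denote positive universal constants that do not depend on $C_0$. The notation $\widetilde O$ hides powers of $L$.

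## 4 The PriceSplit Algorithm

**Overview.** Split the arms into *cheap* and *expensive* ones:
$$A=\{a:\ dg_a\le\kappa\sqrt{dT}\},\qquad B=\{a:\ a\notin A\}.$$
For a cheap arm, we buy enough repeated pulls to obtain a confidence interval at every context. For an expensive arm, we use random probes and tolerate estimates that are occasionally wrong. Both kinds of estimate are used to shrink a nested sequence of sets of plans.

Proposition 1 lets the two methods work together. Every arm in $B$ has a higher price than every arm in $A$, so we may restrict to plans that try the cheap arms first. A wrong estimate for an expensive arm then cannot distort our count of the information collected on a cheap arm.

The algorithm has levels $s=1,\dots,s_{\max}$, where
$$\varepsilon=\max\{|B|,1\}\sqrt{d/T},\qquad s_{\max}=\lfloor\log_2(1/\varepsilon)\rfloor .$$

**Estimates for cheap arms.** A *record* $(x_i,N_i,Y_i)$ gives the context, the number of pulls and the number of successes of one arm in one step. Each record receives an independent weight $W_i=2e^{\mathrm i\varphi_i}$, where $\varphi_i$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then
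$$\mathbb EW_i=1,\qquad \mathbb EW_i^k=0\quad(k\ge2).\tag{2}$$
Consider the equation
$$\sum_iW_i\big(Y_i-N_i\mu(x_i^\top\theta)\big)x_i=S^{-2}\theta,\qquad\theta\in\mathbb C^d.\tag{3}$$
A root is *admissible* if, for all $i$,
$$|\mathrm{Re}\,x_i^\top\theta|\le L,\qquad|\mathrm{Im}\,x_i^\top\theta|\le L^{-2},\qquad|Y_i-N_i\mu(\mathrm{Re}\,x_i^\top\theta)|\le2L .$$
The estimate at $x$ is $\mu(\mathrm{Re}\,x^\top\widehat\theta)$, where $\widehat\theta$ is the admissible root if there is exactly one, and is $0$ otherwise.

**Warm-up pools.** For $a\in A$ and $0\le s\le s_{\max}$, we keep a pool $\mathcal P_a^s$ of records. For a subset $\mathcal C$ of a pool, put
$$V_a(\mathcal C)=S^{-2}I+\kappa_a\sum_{i\in\mathcal C}x_ix_i^\top,\qquad\kappa_a=\tfrac1{32}\min\{1,\kappa/g_a\}.$$
Call $\mathcal C$ *stable* if $\|x_i\|^2_{V_a(\mathcal C)^{-1}}\le\ell$ for all $i\in\mathcal C$. A union of stable sets is stable. So each pool has a largest stable subset, its *core*, which can only grow as the pool grows. A context $x$ is *ready* for the pool if $\|x\|^2_{V_a(\mathrm{core})^{-1}}\le\ell$.

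**Estimates for expensive arms.** Level $s$ keeps a set $\mathcal E^s$ of probe steps. For $b\in B$, let $\nu_b^s$ be the distribution on $\{\|\theta\|\le2S\}$ whose density is proportional to the square root of the likelihood of the pulls of $b$ in $\mathcal E^s$. The estimate at $x$ is a median of $\mu(x^\top\theta)$ under $\nu_b^s$.

**Algorithm 1 (PriceSplit).** If $\mathsf R\ge T/2$, never pull. Otherwise start with all pools and all sets $\mathcal D^s,\mathcal E^s$ empty, break ties by fixed rules, and act as follows at step $t$.

1. *Warm-up.* If $x_t$ is not ready for some pool $\mathcal P_a^s$, pull $a$ until both outcomes have appeared or $\lceil1/g_a\rceil$ pulls have been made. Add the record to that pool and end the step.

2. *Pilot.* For $a\in A$, compute an estimate $\bar q_a$ from the core of $\mathcal P_a^0$. Let $\Pi_1$ be the set of plans that place all cheap arms before all expensive arms and satisfy
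$$\sum_i\gamma_{a_i}\le L,\qquad\sum_{i:\,a_i\in A}\bar q_{a_i}\le L/2 .$$
For $a\in A$, let $\iota_{t,a}(\pi)\le1$ be $\bar q_a(1-\bar q_a)$ times the expected number of pulls of $a$ when $\pi$ runs under $\bar q$.

3. For $s=1,\dots,s_{\max}$:

   (a) *Explore.* Define
   $$\bar H_a^s=V_a(\text{core of }\mathcal P_a^s)+\sum_{t'\in\mathcal D^s}\iota_{t',a}(\pi_{t'})x_{t'}x_{t'}^\top,\qquad U_s(\pi)=\sum_{a\in A}\iota_{t,a}(\pi)\|x_t\|^2_{(\bar H_a^s)^{-1}} .$$
   If some $\pi_t\in\Pi_s$ has $U_s(\pi_t)>4^{-s}L^{-3}$, play it, add $t$ to $\mathcal D^s$, and end the step.

   (b) *Probe* (skipped if $B=\varnothing$). For $b\in B$, compute $\widehat q_b$ from $\nu_b^s$. For each integer $0\le j\le\log_2\tau$, let $\pi_{b,j}\in\Pi_s$ maximize the probability under $(\bar q_A,\widehat q_B)$ that $b$ is pulled at least $2^j$ times. With probability $2^s\varepsilon$, play $\pi_{b,j}$ for a uniformly random pair $(b,j)$, add $t$ to $\mathcal E^s$, and end the step.

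   (c) *Eliminate.* For $a\in A$, compute $\widehat q_a$ from the core of $\mathcal P_a^s$ and the records of $a$ in $\mathcal D^s$. Let $\Pi_{s+1}$ consist of the plans in $\Pi_s$ whose loss under $\widehat q$ is within $2L2^{-s}$ of the minimum over $\Pi_s$.

4. Play any plan in $\Pi_{s_{\max}+1}$.

## 5 Regret Bounds

The proofs are in Appendix B.

**Theorem 1 (Regret of Algorithm 1).** Under Assumption 1, for all prices and every $\tau\ge1$,
$$\mathrm{Regret}(T)\le CL^{18}\,\mathsf R .$$

**Theorem 2 (Lower bound at given prices).** Let $K\ge2$, $\Lambda=\log(2T\tau)$, $d\ge C\Lambda^3$ and $S\ge C\sqrt d\,\Lambda$. Fix any prices with
$$\max\{\kappa,1/(4\tau)\}\le\gamma_a\le1/4\quad\text{for all }a.$$
For every learner there is an instance with these prices and i.i.d. contexts, satisfying Assumption 1, on which
$$\mathrm{Regret}(T)\ge c\Lambda^{-4}\,\mathsf R .$$
The lower bound $c\min\{T,\sqrt{dKT}\}$ holds without the condition on $d$.

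In particular, take all prices equal to $1/4$, with $\kappa\le1/4$. Under the conditions of Theorem 2, the minimax regret for worst-case prices is then
$$\widetilde\Theta\big(\min\{T,\ K\sqrt{dT},\ \sqrt{dKT}+dK/\kappa\}\big)\qquad\text{for every round budget.}$$

The next result covers lower prices when the budget is large.

**Corollary 1 (Large budgets).** Suppose also that all success rates are at least a known $q_0>0$. Let $\rho=\min\{1,\min_a\gamma_a/q_0\}>0$ and assume $\lfloor\tau/2\rfloor\ge q_0^{-1}\log(eT/\rho)$. Then regret $\widetilde O(\mathsf R_\rho)$ is achievable, even against the oracle with an unlimited budget, where
$$\mathsf R_\rho=\min\Big\{\rho T,\ \rho\sqrt{dKT}+\sum_a\min\{\rho\sqrt{dT},\ d\gamma_a/\kappa\}\Big\}.$$
If $q_0=\kappa$, all $\gamma_a\le\rho/4$, and $K,d,S$ are as in Theorem 2, then every learner has regret at least $c\Lambda^{-4}\mathsf R_\rho-\rho/T$ on some instance with these prices.

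## 6 Conclusion

The regret of cost-aware prompt assignment has two parts. One is a statistical term $\sqrt{dKT}$ that does not depend on the curvature. The other is a charge for each model, proportional to its price and capped at $\sqrt{dT}$.

The results have limitations. The logarithmic factor is large, we do not claim that the algorithm runs in polynomial time, and we report no experiments. The price-dependent lower bound needs at least polylogarithmic dimension.

Theorem 1 may also be loose outside the ranges of Theorem 2 and Corollary 1. One example is prices far below $1/\tau$, where pulls after a success give almost free exploration. Finding the exact rate there, and an efficient implementation, are natural next steps.

## References

1. X. Hu, L. Pick, H. Leung, F. Farnia. PromptWise: Online learning for cost-aware prompt assignment in generative models. arXiv:2505.18901, 2025.
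2. L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
3. L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
4. K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
5. S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
6. D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
7. R. Zhou, C. Gan, J. Yang, C. Shen. Cost-aware cascading bandits. IJCAI, 2018.
8. D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
9. X. Liu et al. Combinatorial logistic bandits. arXiv:2410.17075, 2024.
10. A. Belloni, Y. Chen, Y. Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
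11. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
12. T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Ann. Statist., 2006.
13. Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
14. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun. Statist. Theory Methods, 1989.
15. T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
16. S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
17. D. Helmbold, N. Littlestone, P. Long. Apple tasting. Inform. and Comput., 2000.
18. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. Ann. Probab., 2005.
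19. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proofs for Section 3

*Proof of Proposition 1.* Let $v_k$ be the optimal loss with $k$ rounds. It is nonincreasing in $k$, and
$$v_0=1,\qquad v_k=\min\Big\{1,\ \min_a\big[\gamma_a+(1-q_a)v_{k-1}\big]\Big\}.$$

(a) If $\gamma_a\ge q_a$ for all $a$, the empty plan is optimal. Otherwise $v_k<1$ for all $k\ge1$, and an optimal plan takes $a_i$ to minimize $\gamma_a-q_av_{\tau-i}$, with ties broken in a fixed order. Monotonicity of $v_k$ gives $\gamma_{a_i}\le q_{a_i}v_{\tau-i}\le q_{a_i}$.

The value $v_{\tau-i}$ is nondecreasing in $i$, and equal values select the same arm. If $a$ is selected at value $v$ and $b$ at value $v'>v\ge0$, then
$$(q_b-q_a)v\le\gamma_b-\gamma_a\le(q_b-q_a)v'.$$
This forces $q_b\ge q_a$, and hence $\gamma_b\ge\gamma_a$.

(b) Telescoping gives
$$\mathcal L(\pi;q)-v_\tau=\sum_{i\le n}P_i\big[\gamma_{a_i}+(1-q_{a_i})v_{\tau-i}-v_{\tau-i+1}\big]+P_{n+1}(1-v_{\tau-n}).$$
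Each bracket is nonnegative by the recursion, and is at least $\gamma_{a_i}-q_{a_i}$ by monotonicity. ∎

## B Proofs for Section 5

For Bernoulli parameters, let $h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$. Writing $N_a$ for the number of pulls of $a$ when $\pi$ runs, define
$$D(\pi;q,q')=\mathbb E_q\min\Big\{1,\ \sum_aN_a\,h(q_a,q_a')\Big\}.$$
The identity $h(p,p')=1-\cos(\arcsin\sqrt p-\arcsin\sqrt{p'})$ shows that $h(p,\cdot)$ increases away from $p$. It also gives
$$h(\mu(z),\mu(z'))\le C\mu'(z)(z-z')^2\qquad\text{if }|z-z'|\le1.\tag{4}$$
Lemmas 1–4 are stated and proved in Section B.4.

### B.1 Upper Bound

*Proof of Theorem 1.* Never pulling has regret at most $T$, so assume $\mathsf R<T/2$. Then $dK\le T$ and $\varepsilon<1/2$. Condition on the contexts. Every step has regret at most $L+3$, so events of probability at most $CKTL\,2^{-L/4}$ contribute $O(1)$ and may be ignored.

**Warm-up records.** Consider a warm-up run with success probability $q$, and put $w=q(1-q)\ge\kappa/2$. The rarer outcome has probability in $[w,2w]$. For the analysis, cut the run as soon as $Nw$ or $|Y-Nq|$ exceeds $L-1$.

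A cut requires an initial streak of the rarer outcome longer than $L/4$, or one of the other outcome longer than $L/(4w)$. This has probability at most $2\cdot2^{-L/4}$, so we may analyze the algorithm with cut runs.

The first $\min\{\lceil1/g_a\rceil,\lfloor1/(4w)\rfloor\}$ pulls all give the more common outcome with probability at least $1/2$. Hence
$$w\,\mathbb EN\ge\kappa_a.\tag{5}$$
By Wald's identities, $\mathbb E(Y-Nq)=0$ and $\mathbb E(Y-Nq)^2=w\,\mathbb EN$. The same identities hold for records produced by plans.

**Pilots.** The membership of the pools and cores depends only on the contexts. If $A\ne\varnothing$, then $1/\kappa\le\tau\sqrt T$, so all logits have modulus at most $L-1$. By (5) and stability, Lemma 4 applies to the core of $\mathcal P_a^0$. We may therefore assume that every pilot has logit error at most $CL\sqrt\ell=CL^{-7}$.

On this event, $\bar q_a$ and $\bar q_a(1-\bar q_a)$ are within a factor 2 of their true values. Since $(\log(1-\mu))'=-\mu$, we also have
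$$|\log(1-q_a)-\log(1-\bar q_a)|\le CL^{-7}\bar q_a .$$
So, for plans in $\Pi_1$, exchanging $q_A$ and $\bar q_A$ changes each $P_i$ by a factor of at most 2.

**Independence across levels.** Give each step an independent table of potential outcomes and weights. Reveal first the algorithm's coins and the tables of the level-0 pools. Then reveal the tables used at levels $1,2,\dots$ in turn.

Whether a step reaches level $s$, and its set $\Pi_s$, are determined by lower levels. The matrices $\bar H_a^s$ use no outcomes from level $s$. By induction on time, $\mathcal D^s$ and its plans are therefore known before any table of level $s$ is revealed. Each step supplies data to at most one level. So, conditionally on the lower levels, the tables of $\mathcal D^s$ and of the level-$s$ pools are independent with their original laws.

**Error for cheap arms.** A record from $\mathcal D^s$ has $Y\le1$ and $Nq\le L$, and its context is ready for $\mathcal P_a^s$. Thus Lemma 4 applies conditionally to the estimate in line 3(c).

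Cheap arms come first in every plan, so their expected numbers of pulls depend only on $q_A$. The matrix $H$ of Lemma 4 therefore satisfies $\bar H_a^s\preceq4H$. By (4), we may assume that whenever line 3(c) is reached,
$$\sum_{a\in A}\mathbb E_q[N_a]\,h(q_a,\widehat q_a)\le CL^2U_s(\pi)\le C4^{-s}/L\qquad\text{for all }\pi\in\Pi_s.\tag{6}$$

**Error for expensive arms.** Let $q'=(q_A,\widehat q_B)$ and $h_b=h(q_b,\widehat q_b)$. Say that a step *errs at level $s$* if it reaches line 3(b) at that level and
$$\max_{\pi\in\Pi_s}D(\pi;q,q')>4^{-s}/L .$$
By pilot accuracy, $\pi_{b,j}$ maximizes $\mathbb P_{q',\pi}(N_b\ge2^j)$ over $\Pi_s$ up to a factor 4. Using Lemma 1(b) twice, we get for every $\pi\in\Pi_s$
$$\begin{aligned}D(\pi;q,q')&\le20\sum_{b,j}\mathbb P_{q',\pi}(N_b\ge2^j)\min\{1,2^{j+1}h_b\}\\&\le160\sum_{b,j}D(\pi_{b,j};q',q)\le3200\sum_{b,j}D(\pi_{b,j};q,q').\end{aligned}$$
Each pair $(b,j)$ is chosen with conditional probability at least $2^s\varepsilon/(|B|L)$. Also, $D(\pi;q,q')\le\sum_b\mathbb E_q\min\{1,N_bh_b\}$ for every plan. By Lemma 2, the expected number of steps that err at level $s$ while the pilots are accurate is therefore at most
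$$CL4^s\cdot\frac{|B|L}{2^s\varepsilon}\cdot|B|dL\le CL^32^s|B|\sqrt{dT}.\tag{7}$$

**Elimination.** Truncate the plan of Proposition 1(a) as soon as $\sum_iq_{a_i}\ge\log T$. The result belongs to $\Pi_1$ and is within $1/T$ of optimal.

Suppose that a step reaches line 3(c) and does not err at level $s$. Then (6) gives $D(\pi;q,\widehat q)\le C4^{-s}/L$ on $\Pi_s$. By Lemma 1(c),
$$|\mathcal L(\pi;q)-\mathcal L(\pi;\widehat q)|\le L2^{-s}\qquad\text{for all }\pi\in\Pi_s .$$
By induction, if a step does not err below level $s$, then the best plan of $\Pi_1$ survives in $\Pi_s$, and every plan in $\Pi_s$ has regret at most $8L2^{-s}+1/T$. The sets are nested, so this bound covers the plan finally played even if the step errs at level $s$ or later.

**Summing the contributions.** The terms $1/T$ add up to at most 1. The other contributions are as follows.

- A warm-up step has regret at most 3. By Lemma 3, these steps contribute at most $CL^{18}\sum_{a\in A}d(1+g_a/\kappa)$.
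- Charge each erring step to the first level at which it errs. By (7), these steps contribute at most $CL^5|B|\sqrt{dT}$.
- Adding $t$ to $\mathcal D^s$ increases $\sum_a\log\det\bar H_a^s$ by at least $U_s(\pi_t)/2$, since each summand of $U_s$ is at most 1. The total increase is at most $dKL$, so $|\mathcal D^s|\le2dKL^44^s$. The remaining exploration steps contribute at most
$$\sum_s8L2^{-s}\min\{T,\ 2dKL^44^s\}\le CL^4\sqrt{dKT}.$$
- The remaining probes contribute at most $\sum_sT2^s\varepsilon\cdot8L2^{-s}\le8L^2T\varepsilon$, and line 4 contributes at most $8LT\varepsilon$.

Since $dK\le\sqrt{dKT}$ and $T\varepsilon\le(|B|+1)\sqrt{dT}$, the total is at most $CL^{18}\mathsf R$. ∎

### B.2 Lower Bound

*Proof of Theorem 2.* We bound the expected regret under two priors.

**The statistical term.** Let the contexts be uniform on the standard basis, and put $\epsilon=\frac1{16}\min\{1,\sqrt{dK/T}\}$. Independently for each context $j$, with probability $1/2$ let it be *null*, meaning that $q_a=\gamma_a$ for all $a$. Otherwise raise the success probability of one uniformly random *good* arm $a$ to $(1+\epsilon)\gamma_a$. These instances satisfy Assumption 1.

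We first show that a plan is within $\epsilon/40$ of optimal for at most one choice of the good arm. Let $p_a$ be the probability that the plan succeeds through arm $a$ in a null context, and let $\sigma_a=1-(1-\gamma_a)^\tau\ge1/5$.

If $a$ is good, the plan has utility $\sum_iP_i(q_{a_i}-\gamma_{a_i})\le\epsilon p_a$. Repeating $a$ has utility at least $\epsilon\sigma_a/(1+\epsilon)$. For $a\ne a'$ we have $p_a+p_{a'}\le\max\{\sigma_a,\sigma_{a'}\}$, because the two arms share at most $\tau$ pulls. The two gaps therefore sum to at least $\epsilon(1/5-2\epsilon)>\epsilon/20$, as required.

We may assume that the expected regret is at most $T$, so the expected total price is at most $2T$. Let $N_{j,a}$ count all pulls of $a$ in context $j$. Let $\mathbb P_{j,0}$ and $\mathbb P_{j,a}$ be the laws of the history and the seed, given that $j$ is null or has good arm $a$. Then
$$\sum_{j,a}\gamma_a\mathbb E_{j,0}N_{j,a}\le4T,\qquad\mathrm{KL}(\mathbb P_{j,0}\|\mathbb P_{j,a})\le2\epsilon^2\gamma_a\mathbb E_{j,0}N_{j,a},$$
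where the second bound uses convexity and the chain rule.

By Pinsker's inequality, the total variation distance averaged over $(j,a)$ is at most $2\epsilon\sqrt{T/(dK)}\le1/8$. At a non-null context, the learner's plan is thus within $\epsilon/40$ of optimal with probability at most $1/K+1/8\le5/8$. Hence
$$\mathrm{Regret}(T)\ge c\min\{T,\sqrt{dKT}\}.\tag{8}$$

**Reductions for the price term.** By (8), we may assume $T\ge C_1dK$ for a large constant $C_1$. We may raise $\kappa$ to at least $1/(4\tau T)$, since this shrinks the class and does not change $\mathsf R$.

Put $r_a=\min\{\sqrt{dT},d\gamma_a/\kappa\}$, and note that $g_a\le4\gamma_a$. Arms with $\gamma_a<100\kappa$ contribute at most $100dK$ to $\sum_ar_a$, which (8) already covers. Sort the other arms by decreasing $r_a$, and choose $k$ to maximize $kr_{(k)}$. Their total is at most $(1+\log K)kr_{(k)}$.

Call the first $k$ of them *active*. It suffices to prove a lower bound of $c\Lambda^{-3}\min\{T,kr_{(k)}\}$.

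**Construction.** Let $m=\lceil C\Lambda^3\rceil$, and put
$$G=\lfloor(d-1)/m\rfloor\ge cd\Lambda^{-3},\qquad M=\big\lceil\max\{100k,\sqrt{T/G}\}\big\rceil\le T .$$
Normalized random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_M\in\mathbb R^m$ with $|u_i^\top u_j|\le1/\log(4\tau T)$ for $i\ne j$.

Divide the coordinates into $G$ blocks of size $m$ and one intercept, leaving any others unused. The context $x_{b,j}$ has $u_j/\sqrt2$ in block $b$, has $1/\sqrt2$ in the intercept, and is zero elsewhere. Contexts are uniform on these $GM$ points.

Inactive arms have success probability $\kappa$ everywhere. For each active arm $a$ and block $b$, draw $J_{a,b}$ independently and uniformly from $\{1,\dots,M\}$. Choose $\theta_a^\star$ so that
$$x_{b,j}^\top\theta_a^\star=z_0+\big(\mu^{-1}(2\gamma_a)-z_0\big)\,u_j^\top u_{J_{a,b}},\qquad z_0=\mu^{-1}(\kappa)+1 .$$
The coefficient in parentheses lies in $[0,\log(4\tau T)]$, so $\|\theta_a^\star\|\le C\sqrt d\,\Lambda$. Arm $a$ has success probability $2\gamma_a$ at its *special* contexts $x_{b,J_{a,b}}$, and between $\kappa$ and $e^2\kappa$ at all others.

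**Two sources of regret.** Call a pull of an active arm *wasted* if the context is not special for it. By Proposition 1(b), each wasted pull before a success adds at least $\gamma_a/2$ to the regret in expectation. After a success it adds $\gamma_a$.

Next, suppose that $x_{b,J_{a,b}}$ is special for no other arm. The optimal utility there is at least $\frac12(1-e^{-1/2})\ge1/6$. All other arms have $q\le\gamma$, so the learner's expected utility there is at most the probability that $a$ succeeds in that step. Let $Z$ count the visits to this context up to and including the first in which $a$ succeeds. These visits cause regret at least $\mathbb EZ/6-1$. Different pairs $(a,b)$ of this kind involve different contexts.

**One of the two is large.** Fix $(a,b)$, and put
$$n=\Big\lfloor\tfrac1{100}\min\{M/\gamma_a,\ 1/\kappa\}\Big\rfloor\ge1,\qquad\bar n=T/(GM).$$
For $C_1$ large enough, $\bar n\ge100$. Generate the $i$-th pull of $a$ in block $b$ from its own uniform variable. Compare the true run with a reference run in which all these pulls fail and all other randomness is shared. The reference run is independent of $J_{a,b}$ and of these uniform variables.

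Consider four bad events, where pulls are counted in the reference run.

- One of the first $n$ such pulls would succeed in the true instance. This has probability at most $2\gamma_an/M+e^2\kappa n\le0.1$.
- More than $n/2$ of these pulls are at the special context. This has probability at most $2/M$.
- Another arm has the same special context. This has probability at most $k/M$.
- The special context appears fewer than $\bar n/2$ times. This has probability at most $4/\bar n$.

With probability at least $1/2$ none of these occurs, and the two runs then agree through the first $n$ such pulls. In that case, either the learner makes $n$ such pulls and wastes at least $n/2$, or it makes fewer, arm $a$ never succeeds in the block, and $Z\ge\bar n/2$.

One of these alternatives has probability at least $1/4$. So one of the two sources contributes at least $c\min\{\gamma_an,\bar n\}$ for this pair. The regret is at least half the sum of the two sources, and therefore
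$$\mathrm{Regret}(T)\ge cG\sum_{a\text{ active}}\min\Big\{\sqrt{\frac TG},\ \frac{\gamma_a}\kappa,\ \frac T{Gk}\Big\}\ge c\Lambda^{-3}\min\{T,kr_{(k)}\}.\qquad∎$$

### B.3 Large Budgets

*Proof of Corollary 1.* With an unlimited budget, the optimal loss is $v=\min\{1,\min_a\gamma_a/q_a\}$ [1, Proposition 1]. We have $v\le\rho$. With the rescaled prices $\gamma_a/\rho$, the optimal loss is $v/\rho$. In either problem, a budget of $k$ rounds adds at most $(1-q_0)^k$.

Run Algorithm 1 with the rescaled prices and budget $\tau'=\lfloor\tau/2\rfloor$. If $\rho<1$ and a step ends without success, repeat the cheapest arm until it succeeds or $\tau'$ further pulls have been made. The expected true loss is at most $\rho$ times the rescaled loss, plus $(1-q_0)^{\tau'}$.

The regret against $v$ is thus at most $\rho$ times the rescaled regret, plus $2T(1-q_0)^{\tau'}\le\rho$. Since $\gamma_a/\rho\ge q_0\ge1/\tau'$, Theorem 1 gives the upper bound.

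For the lower bound, the true loss of any learner is at least $\rho$ times its rescaled loss. Its regret is therefore at least $\rho$ times its rescaled regret, minus $T(1-q_0)^\tau\le\rho/T$. Theorem 2 applies to the rescaled prices. ∎

### B.4 Auxiliary Lemmas

Let $\mathsf h(\pi;q,q')$ be one minus the expectation under $q$ of the square root of the likelihood ratio of $q'$ to $q$, for one run of $\pi$.

**Lemma 1 (Distances between runs).** Write $D=D(\pi;q,q')$, $D'=D(\pi;q',q)$ and $\mathsf h=\mathsf h(\pi;q,q')$. Then:

(a) $D\le4\mathsf h$.

(b) $D'\le20D$.

(c) $|\mathcal L(\pi;q)-\mathcal L(\pi;q')|\le6\big(1+\sum_i\gamma_{a_i}\big)\sqrt D$.

*Proof.* Let $h_i=h(q_{a_i},q'_{a_i})$, and let $\tilde h_i$ be the increments of $\min\{1,h_1+\dots+h_i\}$. Then $D=\sum_iP_i\tilde h_i$ and $D'=\sum_iP_i'\tilde h_i$. Telescoping gives $\mathsf h=\sum_i\sqrt{P_iP_i'}\,h_i$. Data processing for the Hellinger distance gives $(\sqrt{P_i}-\sqrt{P_i'})^2\le2\mathsf h$.

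(a) We have $P_i\le\sqrt{P_iP_i'}+\sqrt{2\mathsf hP_i}$ and $\sum_i\tilde h_i\le1$. By Cauchy–Schwarz, $D\le\mathsf h+\sqrt{2\mathsf hD}$, which implies the claim.

(b) Let $k$ be the first index with $h_1+\dots+h_k>1$, or $n+1$ if there is none. The prefix of length $k-1$ has $\mathsf h$-distance at most $\sqrt{DD'}$. Hence $P_i'\le2P_i+4\sqrt{DD'}$ for $i\le k$. Since $\tilde h_i=0$ for $i>k$, we get $D'\le2D+4\sqrt{DD'}$, which implies the claim.

(c) Couple the two runs through common uniform variables. They differ with probability at most
$$\sum_{i<k}P_i|q_{a_i}-q'_{a_i}|+P_k\mathbf 1[k\le n].$$
The last term is at most $D$. Also $|q_{a_i}-q'_{a_i}|\le2\sqrt{2q_{a_i}h_i}+2h_i$ and $\sum_iP_iq_{a_i}\le1$. So the probability is at most $2\sqrt{2D}+3D\le6\sqrt D$. Realized losses lie in $[0,1+\sum_i\gamma_{a_i}]$. ∎

**Lemma 2 (Posterior median).** For every $b\in B$ and every level $s$,
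$$\mathbb E\sum_{t\in\mathcal E^s}\min\{1,\ N_{t,b}\,h(q_b(x_t),\widehat q_{t,b})\}\le CdL .$$

*Proof.* Let $Z$ be the average over $\{\|\theta\|\le2S\}$ of the square root of the likelihood ratio of $\theta$ to $\theta_b^\star$, for the pulls of $b$ in $\mathcal E^s$. Initially $Z=1$. Let $q^\theta$ be $q$ with coordinate $b$ replaced by $\mu(x_t^\top\theta)$.

At a probe with plan $\pi$, the variable $Z$ is multiplied by a factor whose conditional mean is $1-\int\mathsf h(\pi;q,q^\theta)\,d\nu_b^s$. Since $\widehat q_b$ is a median, at least half the mass of $\nu_b^s$ has $h(q_b,q_b^\theta)\ge h(q_b,\widehat q_b)$. By Lemma 1(a) and Jensen's inequality, the conditional mean change in $\log Z$ is at most
$$-\tfrac18\,\mathbb E_q\min\{1,N_bh(q_b,\widehat q_b)\}.$$
The log-likelihood of one pull is 1-Lipschitz in $\theta$. Restricting the average to the ball of radius $1/(T\tau)$ around $\theta_b^\star$ shows that $\log Z\ge-1-d\log(2ST\tau)$ at all times. Summing the changes proves the lemma. ∎

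**Lemma 3 (Pool size).** Each pool of arm $a$ contains at most $4dL/(\kappa_a\ell)$ records.

*Proof.* Put $\sigma=\log(1+\kappa_a\ell/2)\ge\kappa_a\ell/4$ and
$$\Phi(\mathcal P)=\min_{\mathcal C\subseteq\mathcal P}\big\{\log\det(S^2V_a(\mathcal C))+\sigma|\mathcal P\setminus\mathcal C|\big\}\in[0,dL].$$
Suppose that record $t$ is added and that some minimizer $\mathcal C$ for the new pool contains $t$. Removing one element of $\mathcal C$ cannot lower the objective. By the determinant lemma,
$$\|x_i\|^2_{V_a(\mathcal C\setminus\{i\})^{-1}}\le\ell/2\qquad\text{for all }i\in\mathcal C .$$
Taking $i=t$ gives $V_a(\mathcal C)\preceq2V_a(\mathcal C\setminus\{t\})$. So $\mathcal C\setminus\{t\}$ is stable and $x_t$ was ready, a contradiction. Thus no minimizer contains $t$, and each addition increases $\Phi$ by exactly $\sigma$. ∎

The last lemma uses two published inequalities.

- *Moment inequality* [18, Theorem 2]. Let $Z$ be a function of independent variables, let $Z^{(i)}$ result from resampling the $i$-th, and let $\mathbb E'$ average over the resampling. With $\mathcal V=\sum_i\mathbb E'(Z-Z^{(i)})_+^2$, we have $\|(Z-\mathbb EZ)_+\|_p\le\sqrt{3p}\,\|\sqrt{\mathcal V}\|_p$ for $p\ge2$.
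- *Matrix Bernstein* [19, Theorem 1.6]. Let $Z_i$ be independent centered complex $d\times d$ matrices with $\|Z_i\|\le b$, and suppose that $\|\sum\mathbb EZ_iZ_i^*\|$ and $\|\sum\mathbb EZ_i^*Z_i\|$ are at most $\sigma^2$. Then $\mathbb P(\|\sum Z_i\|\ge u)\le2d\exp(-u^2/(2\sigma^2+2bu/3))$.

**Lemma 4 (Confidence bound for stopped runs).** Let $n,d\le e^{L/10}$ and $\|\theta^\star\|\le S$. Fix $x_1,\dots,x_n\in\mathbb R^d$ such that $z_i=x_i^\top\theta^\star$ satisfies $|z_i|\le L-1$, and put $w_i=\mu'(z_i)$. Let the pairs $(N_i,Y_i)$ be independent, with $N_i\ge0$. Suppose that $\xi_i=Y_i-N_i\mu(z_i)$ satisfies
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2=w_i\mathbb EN_i,\qquad|\xi_i|\le L,\qquad N_iw_i\le L .$$
Let $H=S^{-2}I+\sum_iw_i\mathbb E[N_i]x_ix_i^\top$, and assume $\max_i\|x_i\|^2_{H^{-1}}\le\ell$. Then for each fixed $v\in\mathbb R^d$, with probability at least $1-e^{-L}$, equation (3) has exactly one admissible root $\widehat\theta$, and
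$$|v^\top(\widehat\theta-\theta^\star)|\le CL\|v\|_{H^{-1}} .$$

*Proof.* The case $n=0$ is immediate. Otherwise, we construct a root near $\theta^\star$, show that it is concentrated and almost unbiased, and then exclude other roots.

**Normalization.** Replace $x_i$ by $H^{-1/2}x_i$, so that $\|x_i\|^2\le\ell$. Put $y=H^{1/2}(\theta-\theta^\star)$ and write $\|y\|_\infty=\max_i|x_i^\top y|$. Equation (3) becomes
$$\Psi(y):=\zeta+Ry+\sum_i\big(\alpha_i\phi_i(x_i^\top y)-\beta_i\big)x_i=0,$$
where $R=S^{-2}H^{-1}$, the vector $\zeta=S^{-2}H^{-1/2}\theta^\star$ has norm at most 1, and
$$\alpha_i=W_iN_iw_i,\qquad\beta_i=W_i\xi_i,\qquad\phi_i(u)=\frac{\mu(z_i+u)-\mu(z_i)}{w_i}.$$
On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have
$$|(\log\mu')'(z)|=|\tanh(z/2)|\le1.\tag{9}$$
For $|u|\le1/2$, this gives $|\phi_i(u)|\le1$, $|\phi_i'(u)-1|\le2|u|$ and $|\phi_i''(u)|\le2$.

**Local roots.** A *configuration* is a list $\omega=((\alpha_i,\beta_i))_{i\le n}$ of complex numbers of modulus less than $3L$. Call it *regular* if
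$$\Big\|R+\sum_i\alpha_ix_ix_i^\top-I\Big\|\le\tfrac18,\qquad\sum_i(|\alpha_i|+|\beta_i|^2)x_ix_i^\top\preceq7I .$$
Call it *weakly regular* if these bounds hold with $1/4$ and $8$. Changing one pair of a regular configuration leaves it weakly regular.

Let $\mathbb P_k$ be the law of $\omega$ after setting $\beta_i=0$ for $i>k$. Under each $\mathbb P_k$, the first matrix above has mean $0$ and the second has mean at most $6I$. Matrix Bernstein with $b,\sigma^2\le CL^2\ell$ shows that $\omega$ is irregular with probability at most $e^{-L^5}$.

Put $r=1/200$ and $\Omega=\{y:\|y\|_\infty\le2r\}$. For weakly regular $\omega$, the Jacobian $J$ of $\Psi$ satisfies $\|J-I\|\le1/4+32r\le1/2$ on $\Omega$. So $y\mapsto y-\Psi(y)$ is $\frac12$-Lipschitz on $\Omega$, and $\Psi$ has at most one root $y(\omega)$ there. If this root exists, then
$$\|y(\omega)-y_0\|\le2\|\Psi(y_0)\|\qquad\text{for all }y_0\in\Omega.\tag{10}$$
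It does exist, as the limit of the iteration started at $y_0$, whenever $\|y_0\|_\infty+2\sqrt\ell\,\|\Psi(y_0)\|\le2r$. We leave $y(\omega)$ undefined if $\omega$ is not weakly regular or has no root in $\Omega$.

In particular, let $\omega$ and $\omega'$ be weakly regular and differ in one pair, with $\|y(\omega)\|_\infty\le r$. Then $y(\omega')$ exists, and
$$\|y(\omega')-y(\omega)\|\le24L\sqrt\ell,\qquad\|y(\omega')-y(\omega)\|_\infty\le24L\ell.\tag{11}$$
Call $\omega$ *good* if it is regular and $y(\omega)$ exists with $\|y(\omega)\|_\infty\le r$.

**Sensitivity to resampling.** Fix $k$ and a good $\omega$. Let $\delta_i$ be the change in the root when pair $i$ is resampled under $\mathbb P_k$ to $(\alpha_i',\beta_i')$. We claim that
$$Q:=\sup_{\|v\|\le1}\sum_i\mathbb E'|v^\top\delta_i|^2\le CL.\tag{12}$$
Taylor expansion at $y(\omega)$ gives $J\delta_i+b_ix_i+\sum_jr_{ij}x_j=0$, where
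$$|b_i|\le|\alpha_i|+|\alpha_i'|+|\beta_i|+|\beta_i'|,\qquad|r_{ij}|\le|\alpha_j||x_j^\top\delta_i|^2 .$$
Multiply on the left by $u^\top=v^\top J^{-1}$, which has norm at most 2. Regularity and the moment assumptions give $\sum_i\mathbb E'|b_i|^2|u^\top x_i|^2\le CL$. By Cauchy–Schwarz,
$$\Big|\sum_jr_{ij}u^\top x_j\Big|^2\le\Big(\sum_j|\alpha_j||x_j^\top\delta_i|^2\Big)\Big(\sum_j|\alpha_j||u^\top x_j|^2|x_j^\top\delta_i|^2\Big).$$
The first factor is at most $CL^2\ell$, by (11). After applying $\sum_i\mathbb E'$, the second is at most $C\ell Q$. Hence $Q\le CL+CL^2\ell^2Q$. Since $Q$ is finite, (12) follows.

**Concentration.** For a unit vector $v$, let $f_v=v^\top y(\omega)$ and $M=\min\{r/2,\|y(\omega)\|_\infty\}$. Where $y(\omega)$ is undefined, let $f_v=0$ and $M=r/2$. By (10) with $y_0=0$, we always have $|f_v|\le e^L$.

We claim that $\mathbb E_kM\le r/4$ implies
$$\mathbb P_k(\omega\text{ not good})\le2e^{-L^3},\qquad\mathbb P_k(|f_v-\mathbb E_kf_v|>CL)\le4e^{-3L}.\tag{13}$$
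Suppose that $\omega$ is regular and that some resampling lowers $M$. Then (11) shows that $\omega$ is good. Resampling pair $i$ lowers $M$ by at most $|x_j^\top\delta_i|$, where $j$ attains $\|y(\omega)\|_\infty$. So the quantity $\mathcal V$ for $M$ is at most $CL\ell$ on regular configurations, and at most $n$ on all.

The moment inequality with $p=L^3$ gives $\|(M-\mathbb E_kM)_+\|_p\le CL^{-6}$. Markov's inequality then gives $\mathbb P_k(M=r/2)\le e^{-L^3}$, which proves the first bound in (13).

For $\pm\mathrm{Re}f_v$ and $\pm\mathrm{Im}f_v$, we have $\mathcal V\le CL$ on good configurations and $\mathcal V\le4ne^{2L}$ on all. The moment inequality with $p=3L$ and Markov's inequality give the second bound.

**Bias.** We show by induction on $k$ that
$$\mathbb E_kM\le r/4,\qquad|\mathbb E_kf_v|\le2+k/n\quad\text{for all unit }v.$$
For $k=0$ we have $\Psi(0)=\zeta$. Every weakly regular configuration then has a root of norm at most 2, and both claims follow.

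Assume the claims for $k-1$. Applying (13) in the directions of the $x_j$ gives $\mathbb E_{k-1}M\le r/8$. By (11), switching on $\beta_k$ changes $M$ by at most $24L\ell$ at good configurations. Hence $\mathbb E_kM\le r/4$.

Now fix all pairs except the $k$-th, and suppose that some value of the $k$-th pair makes the configuration good. This holds with probability at least $1-2e^{-L^3}$. By (11), the root then exists on the whole polydisc $|\alpha_k|,|\beta_k|<3L$. It is holomorphic there, being a uniform limit of holomorphic iterates. Its power series converges uniformly on $|\alpha_k|,|\beta_k|\le2L$, which contains the support of the pair.

For $j\ge1$,
$$\mathbb E[\alpha_k^i\beta_k^j]=\mathbb E[W_k^{i+j}]\ \mathbb E[(N_kw_k)^i\xi_k^j]=0 .$$
This follows from (2) if $i+j\ge2$, and from $\mathbb E\xi_k=0$ otherwise. So setting $\beta_k=0$ does not change the conditional mean of $f_v$. Therefore $|\mathbb E_kf_v-\mathbb E_{k-1}f_v|\le4e^{L-L^3}\le1/n$, which completes the induction.

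Taking $k=n$, with probability at least $1-e^{-2L}$ there is a root $y$ with $|v^\top y|\le CL$ and $\|y\|_\infty\le CL^{-7}$. This root is admissible.

**Uniqueness.** Let $\eta=L^{-2}$. By matrix Bernstein, except with probability $e^{-2L}$,
$$R+\sum_iN_iw_ix_ix_i^\top\succeq I/2,\qquad\Big\|\sum_i(W_i-1)N_iw_ix_ix_i^\top\Big\|\le\eta.\tag{14}$$
Let $y+\Delta$ be any admissible root, and put $t_i=x_i^\top\Delta$. Then $|\mathrm{Re}\,t_i|\le2L$ and $|\mathrm{Im}\,t_i|\le2\eta$. Define
$$m_i(t)=N_i\int_0^1\mu'(z_i+s\,\mathrm{Re}\,t)\,ds,\qquad F=\Delta^*R\Delta+\sum_im_i(t_i)|t_i|^2 .$$

By (9), $m_i(t)\le e^{|t-t'|}m_i(t')$ and $m_i(t_i)\ge m_i(0)/(3L)$. With (14), this gives $\|\Delta\|^2\le6LF$. We also have $m_i(t_i)\le CL$. For $|\mathrm{Re}\,t_i|\le1$ this follows from $m_i(0)\le L$. Otherwise it follows from (9) and the third admissibility condition for the two roots.

Subtract the equations of the two roots and multiply by $\Delta^*$. By (9),
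$$0=F+\sum_i(W_i-1)m_i(t_i)|t_i|^2+O(\eta F).\tag{15}$$
We show that the sum is $O(F/L)$.

Approximate $\Delta$ by a perceptron sequence, starting from $\tilde\Delta=0$. While some $i$ has $|x_i^\top(\Delta-\tilde\Delta)|>\eta^2$, choose $\chi\in\{\pm1,\pm\mathrm i\}$ with $\mathrm{Re}(\bar\chi\,x_i^\top(\Delta-\tilde\Delta))\ge\eta^2/2$, and add $\chi\eta^2x_i/(2\ell)$ to $\tilde\Delta$. Each move lowers $\|\Delta-\tilde\Delta\|^2$ by at least $\eta^4/(4\ell)$. So the process stops after $k\le CL^{-7}F$ moves.

Put $\tilde t_i=x_i^\top\tilde\Delta$ and
$$u_i=\mathbf 1[|\tilde t_i|\ge\eta]\,\big(m_i(\tilde t_i)-m_i(0)\big)|\tilde t_i|^2 .$$
Since $|t_i-\tilde t_i|\le\eta^2$, both values of the indicator give
$$m_i(t_i)|t_i|^2=m_i(0)|t_i|^2+u_i+O(\eta)\big(m_i(t_i)+m_i(0)\big)|t_i|^2 .$$
The first term contributes at most $\eta\|\Delta\|^2\le6F/L$ to the sum in (15), by (14). The last term contributes $O(\eta LF)=O(F/L)$.

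For the middle term, $\max_i|u_i|\le CL^3$ and $\sum_i|u_i|\le CLF$, so $\|u\|_2^2\le CL^4F$. Given the $N_i$, the vector $u$ is determined by the sequence of moves. There are at most $(4n)^k$ sequences of length $k$, and $u=0$ if $k=0$. Apply Hoeffding's inequality to the weights, with a union bound over all sequences of all lengths. Except with probability $e^{-2L}$,
$$\Big|\sum_i(W_i-1)u_i\Big|\le C\|u\|_2\sqrt{kL}\le CF/L .$$
Now (15) gives $F\le CF/L$. Hence $F=0$ and $\Delta=0$. The excluded events have total probability at most $3e^{-2L}\le e^{-L}$. ∎
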